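\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\title[Dimension two is exceptional]{System Identification in Dynamical Sampling: Dimension Two Is Exceptional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{2020 Mathematics Subject Classification: Primary 94A20, 93B30, 42B05, 42B20.\\
\indent Key words. Dynamical sampling, system identification, Prony's method, Wiener algebra.}

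\begin{document}

\begin{abstract}
An unknown filter $a\in\ell^1(\Z^d)$ drives an unknown state $x\in\ell^2(\Z^d)$ with $\hat x\neq0$ almost everywhere, and the states $a^l*x$ are observed on $m\Z^d$, where $m\ge3$. For $d=1$, Tang proved that $2m$ time levels determine $a$ and $x$ if $a$ is a low pass filter. We determine how far this extends to filters that are low pass in each of $d$ variables. In the plane it fails on an open set. For $r\geq5$, every filter in some nonempty open set of low pass filters supported in $[-r,r]^2$ is indistinguishable, at all times and for every initial state, from another summable low pass filter, which has infinite support. The largest possible number of such filters is $2^{\Theta(r^2)}$. For $d\ge3$ recovery is possible again. If $a$ is a generic finitely supported low pass filter, or a generic finitely supported real symmetric filter, then $2m^d$ time levels determine $(a,x)$ in all of $\ell^1\times\ell^2$, up to modulation. In the plane the same is true among filters $b$ with $\sum|k|^{1/2}|b(k)|<\infty$, and the exponent $1/2$ cannot be lowered. Finally, for an open set of finitely supported low pass filters on $\Z^3$, and for $|\hat x|$ bounded above and below, we show that the noise level that can be tolerated under a prior bound $M$ on the $\ell^1$ norm is $e^{-\Theta(M)}$.
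\end{abstract}

\maketitle

\section{Introduction}

\subsection{The dynamical sampling problem}
A field that evolves in time can often be reconstructed from a sensor grid that is too coarse to resolve any single state, provided the sensors are read repeatedly. This exchange of spatial samples for temporal ones was proposed for diffusion in \cite{LV} and developed for convolution operators in \cite{ADK13,ADK15}. The survey \cite{ACKM} describes the resulting theory. In \emph{system identification} the evolution operator is also unknown, and it has to be found from the same coarse readings.

For a convolution operator observed on a sublattice, identification has two steps. First, Prony's method produces, at each frequency, the values of the symbol at all the frequencies aliased with it. These come as the unordered roots of a polynomial. Second, one has to decide which root belongs to which frequency. On a line, the roots of a low pass filter can simply be sorted by size. Sensor networks, however, usually cover a planar region or a volume, and there the low pass property orders the frequencies only partially. This paper is about the second step. We show that its solvability depends on the dimension, and not monotonically.

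\subsection{Problem Statement}
Fix integers $d\ge1$ and $m\ge3$, and put $n=m^d$. For $a\in\ell^1(\Z^d)$ and $x\in\ell^2(\Z^d)$, the measurement at time $l\geq 0$ is the sequence
\begin{equation}\label{data}
y_l[a,x](k)=(a^l*x)(mk),\qquad k\in\Z^d,
\end{equation}
where $a^l$ is the $l$-fold convolution power. Let $X$ be the set of $x\in\ell^2(\Z^d)$ with $\hat x\ne0$ almost everywhere. We call $a\in\ell^1(\Z^d)$ a \emph{low pass filter} if $\hat a$ is real, even in each variable, and strictly decreasing in each variable on $[0,\frac12]^d$.

For $d=1$ and odd $m$, Tang \cite[Section 2]{T} proved that $y_0,\dots,y_{2m-1}$ determine a low pass filter $a$ and a state $x\in X$. Our question is the following.
\vspace{2mm}

\textit{In which dimensions do the measurements \eqref{data} determine a typical low pass filter, and what must be known about the filter in advance?}
\vspace{2mm}

If the filter is known in advance to have finite support, then analytic continuation labels the roots. As in Tang's theorem, we do not assume such knowledge. The true filter will be finitely supported, so that ``typical'' has a clear meaning, but it has to be told apart from all summable filters. The answer for $x\in X$ has three parts.

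\begin{enumerate}
\item For $d=2$ the analogue of Tang's theorem is false on an open set of low pass filters of any support radius $r\ge5$. It is false even if all time levels are observed and the filter is known to be low pass. The ambiguity can reach a fixed fraction of a bit per filter coefficient (Theorem \ref{plane}).
\item For $d\ge3$, a generic finitely supported low pass filter is determined up to modulation by $2m^d$ time levels, with no prior information except summability. So is a generic finitely supported real symmetric filter. For $d=2$ the same holds under the prior $\sum|k|^s|b(k)|<\infty$ with $s=\frac12$, and no smaller $s$ works when $r\geq5$ (Theorem \ref{main} and Corollary \ref{iff}).
\item For $d=3$ this uniqueness survives noise, but only barely. Suppose that the $\ell^1$ norm of the filter is known to be at most $M$, and that $|\hat x|$ is bounded above and below. On an open set of finitely supported low pass filters, noise of size $e^{-CM}$ is harmless and noise of size $e^{-cM}$ makes recovery impossible (Corollary \ref{threshold}).
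\end{enumerate}

The closest earlier results are Tang's theorem and its predecessor for finite cyclic groups, due to Aldroubi and Krishtal \cite{AK}. Both papers observe that, without a prior, the method returns only the set of spectral values. Later work treats random noise \cite{AHK} and outliers \cite{CHWY} on cyclic groups, and \cite{CHWY} names higher dimensions as a direction for future work. Beinert and Hasannasab \cite{BH} meet the labelling problem for phaseless data, and resolve it by monotonicity or by specially designed sampling vectors. The two-dimensional sampling results of \cite{APT,T2} concern a known filter. We know of no earlier study of the labelling problem for summable filters on $\Z^d$ with $d\ge2$.

The analytic mechanism behind our results is classical. A wrong but continuous labelling gives the symbol a crease along a hypersurface on which two roots collide. The model crease $(1-|\xi|^2)_+$ has an integrable Fourier transform exactly when $d\le2$. The same threshold appears in Schwartz's proof that the sphere in $\R^3$ is not a set of spectral synthesis \cite{Sch}, whereas the circle is one \cite{Herz}. Lemma \ref{seam} is a quantitative form of Schwartz's idea of testing against a normal derivative of surface measure. The upper estimate in Lemma \ref{swap} is Bernstein's argument for absolute convergence, and Lemma \ref{prony} is the Prony step of \cite{AK,T}. What is new is the construction of stable counterexamples inside the low pass class, and the global rigidity argument. The latter must also deal with flat collision sets, which symmetry forces and along which a crease is summable in every dimension.

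\subsection{Notations}
We write $\T=\R/\Z$, and $\langle t\rangle$ for the distance from $t$ to $\Z$. The Fourier transform is $\hat c(\xi)=\sum_kc(k)e^{-2\pi ik\cdot\xi}$ for $\xi\in\T^d$. For $s\ge0$, the space $\ell^1_s$ consists of the complex sequences with
\[
\|b\|_{1,s}=\sum_{k\in\Z^d}(1+|k|)^s|b(k)|<\infty .
\]
We put $s_2=\frac12$, and $s_d=0$ for $d\ge3$.

Let $G=(m^{-1}\Z/\Z)^d$, a group of order $n$. For $g\in G$ the \emph{modulation} $M_g$ is defined by $\widehat{M_gc}=\hat c(\cdot+g)$. The pairs $(a,x)$ and $(M_ga,M_gx)$ always have the same measurements. At most one of the filters $M_ga$ is low pass, because a low pass symbol attains its maximum only at $0$.

\begin{definition}
A filter $a$ is \emph{identifiable in $\ell^1_s$} if, for every $x\in X$, every pair $(b,x')\in\ell^1_s\times\ell^2$ with $y_l[b,x']=y_l[a,x]$ for $0\le l<2n$ equals $(M_ga,M_gx)$ for some $g\in G$.

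A filter $b\in\ell^1$ is a \emph{twin} of $a$ if it is not a modulation of $a$ and, for every $x\in\ell^2$, there is $x'\in\ell^2$ with $y_l[b,x']=y_l[a,x]$ for all $l\ge0$.
\end{definition}

For $r\ge1$, let $S_r$ be the space of real filters supported in $\{-r,\dots,r\}^d$ with $a(-k)=a(k)$. Let $U_r\subset S_r$ be the subspace of filters that are even in each variable, and let $L_r\subset U_r$ be the convex cone of low pass filters. A filter in $U_r$ has symbol $F(\cos2\pi\xi_1,\dots,\cos2\pi\xi_d)$ for a polynomial $F$. If all $\partial_iF$ are positive on $[-1,1]^d$, the filter is an interior point of $L_r$. A property is \emph{generic} in $S_r$ or $L_r$ if it holds outside a closed set of Lebesgue measure zero in $S_r$ or $U_r$, respectively.

We regard $\T^d$ as a real algebraic subset of $\R^{2d}$ and use two facts about semialgebraic sets \cite[Chapters 2 and 9]{BCR}.
\begin{itemize}
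\item[(S1)] A semialgebraic set has finitely many connected components and is a finite union of smooth manifolds. A closed semialgebraic subset of $\T^d$ of dimension at most $d-1$ is a smooth hypersurface near each of its points, apart from a semialgebraic set of dimension at most $d-2$.
\item[(S2)] (Hardt's theorem.) The target of a continuous semialgebraic map has a finite semialgebraic partition such that, over each piece, the map is semialgebraically equivalent to the projection of a product. In particular, dimensions of bases and fibres add.
\end{itemize}

Section \ref{noisefree} proves the uniqueness results. Section \ref{counter} constructs the counterexamples and counts them. Section \ref{perturb} treats noisy measurements, and Section \ref{concl} lists what remains open.

\section{Noise-free recovery}\label{noisefree}

\subsection{The unordered spectrum}
The Poisson summation formula gives, for almost every $\xi$,
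\begin{equation}\label{poisson}
\hat y_l[a,x](m\xi)=\frac1n\sum_{g\in G}\hat a(\xi+g)^l\,\hat x(\xi+g).
\end{equation}
We call the functions $f_g=\hat a(\cdot+g)$ the \emph{sheets} of $a$, and we set
\[
\delta(\xi)=\min_{g\ne h}|f_g(\xi)-f_h(\xi)|,\qquad W=\{\delta=0\},\qquad\Omega_\eta=\{\delta>2\eta\}.
\]
These sets are invariant under $G$. The components of $\T^d\setminus W$ are called \emph{chambers}.

\begin{definition}
Let $\eta>0$. A filter $b\in\ell^1$ is \emph{$\eta$-consistent} with $a$ if, for every $\xi\in\Omega_\eta$, each of the $n$ closed discs of radius $\eta$ centered at the numbers $f_g(\xi)$ contains one of the numbers $\hat b(\xi+h)$, $h\in G$.
\end{definition}

The discs are disjoint, so the correspondence between $g$ and $h$ is then a bijection.

\begin{lemma}\label{prony}
Let $a,b\in\ell^1$, $x\in X$ and $x'\in\ell^2$ satisfy
\begin{equation}\label{noise}
\|\hat y_l[b,x']-\hat y_l[a,x]\|_\infty\le\epsilon,\qquad 0\le l<2n.
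\end{equation}
\begin{enumerate}
\item If $\epsilon=0$, then $b$ is $\eta$-consistent with $a$ for every $\eta>0$.
\item If $|\hat x|\ge\mu>0$ almost everywhere, then $b$ is $\eta$-consistent with $a$ for $\eta=C_1\epsilon^{1/(2n-1)}$, provided $0<\eta\le1$. Here $C_1$ depends only on $n$, $\mu$ and $\|\hat a\|_\infty$.
\item If $\epsilon=0$, $b=M_ga$ and $W$ has measure zero, then $x'=M_gx$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $A=1+\|\hat a\|_\infty$. Fix $\xi$ and $g$, and write $w_h=f_h(\xi)$ and $z_h=\hat b(\xi+h)$. The polynomial
\[
P(z)=\prod_{h\ne g}(z-w_h)\prod_{h\in G}(z-z_h)
\]
has degree $2n-1$, and the moduli of its coefficients sum to at most $A^{n-1}\prod_h(1+|z_h|)$. Combine the inequalities \eqref{noise} with these coefficients and use \eqref{poisson}. Since $P$ vanishes at every $z_h$ and at every $w_h$ with $h\neq g$, we obtain for almost every $\xi$
\begin{equation}\label{pronyineq}
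|\hat x(\xi+g)|\,\delta(\xi)^{n-1}\prod_{h\in G}\frac{|w_g-z_h|}{1+|z_h|}\le nA^{n-1}\epsilon .
\end{equation}
If $\epsilon=0$, then for almost every $\xi\notin W$ some $z_h$ equals $w_g$.

In case (2), let $\xi\in\Omega_\eta$ and substitute $\epsilon=(\eta/C_1)^{2n-1}$. For $C_1$ large, the product in \eqref{pronyineq} is at most $(\eta/2A)^n$. So for some $h$,
\[
|w_g-z_h|\le\frac{\eta}{2A}\,(A+|w_g-z_h|),
\]
which gives $|w_g-z_h|\le\eta$. In both cases the conclusion extends from almost every point of the open set $\Omega_\eta$ to every point, because $\hat a$ and $\hat b$ are continuous.

In case (3), the pairs $(a,x)$ and $(a,M_{-g}x')$ have the same measurements. The equations \eqref{poisson} with $0\le l<n$ form a Vandermonde system that is invertible off $W$. Hence $M_{-g}x'=x$.
\end{proof}

The next lemma will take the place of sorting.

\begin{lemma}\label{tent}
Let $\rho:\T\to[0,\frac12]$ be $1$-Lipschitz and onto. If $\rho(t)=\langle t+c\rangle$ on some open interval, then $\rho(t)=\langle t+c\rangle$ on all of $\T$.
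\end{lemma}

\begin{proof}
Let $\rho(t_0)=0$. The value $\frac12$ can be attained only at $t_0+\frac12$. Therefore
\[
\langle t-t_0\rangle\ge\rho(t)\ge\tfrac12-\langle t-t_0-\tfrac12\rangle=\langle t-t_0\rangle .
\]
Unless $t_0=-c$, the equation $\langle t-t_0\rangle=\langle t+c\rangle$ has only two solutions.
\end{proof}

As a first application, Tang's theorem holds without knowing in advance that the filter is low pass.

\begin{proposition}\label{line}
For $d=1$, every low pass filter is identifiable in $\ell^1$.
\end{proposition}

\begin{proof}
Write $\hat a(\xi)=H(\langle\xi\rangle)$ with $H$ continuous and strictly decreasing. The set $W$ is finite. Suppose that $(b,x')$ has the same first $2n$ measurements as $(a,x)$, where $x\in X$. By Lemma \ref{prony}(1) and continuity, $\hat b$ and $\hat a$ take the same values on every coset of $G$. Thus $\rho=H^{-1}\circ\hat b$ maps $\T$ continuously onto $[0,\frac12]$. On each chamber it equals one of the functions $\langle\xi+g\rangle$, so it is $1$-Lipschitz. Lemma \ref{tent} gives $b=M_ga$, and Lemma \ref{prony}(3) gives $x'=M_gx$.
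\end{proof}

\subsection{Regular filters}
From now on $d\ge2$. Let $a\in S_r$. For $g\in G\setminus\{0\}$ put $\varphi_g=f_g-f_0$. For a smooth real function $\varphi$ put
\[
\K[\varphi]=\det\begin{pmatrix}0&\nabla\varphi^T\\ \nabla\varphi&\nabla^2\varphi\end{pmatrix}.
\]
At a zero of $\varphi$, the condition $\K[\varphi]\ne0$ says that $\nabla\varphi\ne0$ and that the hypersurface $\{\varphi=0\}$ has nonzero Gaussian curvature.

\begin{definition}
The \emph{wall} $W_g=\{\varphi_g=0\}$ is \emph{curved} if the set $\{\varphi_g=\K[\varphi_g]=0\}$ has dimension at most $d-2$. It is a \emph{mirror} if $g$ has exactly one nonzero coordinate $g_i$, if $W_g=\{\xi:2\xi_i+g_i=0\text{ in }\T\}$, and if $\nabla\varphi_g\ne0$ on $W_g$. The filter $a$ is \emph{regular} if each of its walls is curved or a mirror.
\end{definition}

We use the same words for the translates $W_{g,h}=\{f_g=f_h\}=W_{h-g}-g$, whose union is $W$.

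\begin{proposition}\label{generic}
For all $d\ge2$ and $r\ge1$, regularity is generic in $L_r$ and in $S_r$.
\end{proposition}

\begin{proof}
It suffices to treat one $g\ne0$, which we represent by a vector in $[0,1)^d$. Let $I=\{i:g_i\ne0\}$. We may assume that $1\in I$.

First consider $L_r$ when $I=\{1\}$. Monotonicity shows that $\varphi_g(\xi)=0$ exactly when $\langle\xi_1+g_1\rangle=\langle\xi_1\rangle$, that is, when $2\xi_1+g_1\in\Z$. At such a point $0<\langle\xi_1\rangle<\frac12$ and $\partial_1\varphi_g=-2\partial_1\hat a$. If $a$ is interior to $L_r$, then $\hat a-t\cos2\pi\xi_1$ is a low pass symbol for small $t>0$, so $\partial_1\hat a\ne0$ at these points. Thus $W_g$ is a mirror outside the boundary of $L_r$, which is a closed null set by convexity.

In the remaining cases, either $V=S_r$, or $V=U_r$ and $|I|\ge2$. We show that $W_g$ is curved for generic $a\in V$. Let $V'=\{\varphi_g:a\in V\}$, a linear space, and use the variables $\theta_i=2\pi\xi_i+\pi g_i$. The symbols $\cos2\pi\xi_i$ and $\cos2\pi\xi_1\cos2\pi\xi_j$ show that $V'$ contains
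\[
\sin\theta_i\quad(i\in I),\qquad\sin\theta_1\cos\theta_j\quad(j\notin I).
\]
If $V=S_r$, the symbols $\sin2\pi\xi_1\sin2\pi\xi_j$ show that $V'$ also contains $\cos\theta_1\sin\theta_j$ for $j\notin I$. In each case, two of the functions $\sin\theta_i$ vanish on the common zero set $Z_0$ of $V'$. So $\dim Z_0\le d-2$.

Next we choose $\varphi^0\in V'$ and a point $\xi^0$. If $|I|\ge2$, take
\[
\varphi^0=\sin\theta_1\Big(-\sqrt2\,(|I|-1)+\sum_{j\notin I}(\cos\theta_j-1)\Big)+\sum_{i\in I\setminus\{1\}}\sin\theta_i
\]
and the point where $\theta_1=\frac\pi4$, $\theta_i=\frac\pi2$ for $i\in I\setminus\{1\}$, and $\theta_j=0$ for $j\notin I$. If $I=\{1\}$, take
\[
\varphi^0=\cos\theta_1\sum_{j\ge2}\sin\theta_j-(d-1)\sin\theta_1
\]
and the point where $\theta_1=\frac\pi4$ and $\theta_j=\frac\pi2$ for $j\ge2$. In both cases $\varphi^0(\xi^0)=0$, the gradient at $\xi^0$ is a nonzero multiple of $e_1$, and the Hessian in the last $d-1$ variables is diagonal and nonsingular. Hence $\K[\varphi^0](\xi^0)\ne0$.

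Let $\psi=\sin\theta_1$. For each fixed $\xi$, the function $\varphi^\xi=\psi(\xi)\varphi^0-\varphi^0(\xi)\psi$ belongs to $V'$ and vanishes at $\xi$. The trigonometric polynomial $\xi\mapsto\K[\varphi^\xi](\xi)$ is nonzero at $\xi^0$. Its zero set $Z_1$ therefore has dimension at most $d-1$, and it contains $Z_0$.

Put $D=\dim V$ and consider the algebraic set
\[
\mathcal B=\{(\xi,a)\in\T^d\times V:\ \varphi_g(\xi)=\K[\varphi_g](\xi)=0\}.
\]
Its fibre over $\xi\in Z_0$ has dimension at most $D$. For $\xi\notin Z_0$, the first equation defines a hyperplane in $V$, so the fibre has dimension at most $D-1$. For $\xi\notin Z_1$, the second equation does not hold identically on that hyperplane, so the fibre has dimension at most $D-2$. By (S2), $\dim\mathcal B\le D+d-2$. By (S2) again, the filters $a$ over which the fibre of $\mathcal B$ has dimension at least $d-1$ form a semialgebraic set of dimension at most $D-1$. Its closure is a null set.
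\end{proof}

\subsection{Ordering the roots}
We now bound from below the norm of a filter whose symbol passes from one sheet to another. Errors are allowed, so that the same statements can be used in Section \ref{perturb}.

Let $\Sigma$ be a smooth hypersurface through a point $p\in\T^d$. Choose orthonormal coordinates $(u,t)\in\R^{d-1}\times\R$ centered at $p$ in which $\Sigma$ is a graph $t=\Phi(u)$ on a small neighborhood $U$ of $p$. Put $v=t-\Phi(u)$.

\begin{lemma}\label{seam}
Let $\psi$ be a smooth real function on $U$ and let $L>0$. Assume that either
\begin{itemize}
\item[(i)] $\psi(p)\ne0$, or
\item[(ii)] $\psi=0$ on $\Sigma$, $\nabla\psi(p)\ne0$, and $\Sigma$ has nonzero Gaussian curvature at $p$.
\end{itemize}
Then there are $c,\eta_0>0$ with the following property. If $0<\eta<\eta_0$ and $f\in\ell^1_{s_d}$ satisfies
\[
|\hat f-\psi\one_{\{v>0\}}|\le\eta\quad\text{on }U\cap\{|v|\ge L\eta\},
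\]
then $\|f\|_{1,s_d}\ge c\log(1/\eta)$.
\end{lemma}

\begin{proof}
Let $\kappa=0$ in case (i) and $\kappa=1$ in case (ii). Near $p$ we have $\psi=v^\kappa\psi_1(u,v)$, with $\psi_1$ smooth and $\psi_1(0,0)\ne0$. Changing the signs of $f$ and $\psi$ if necessary, assume $\psi_1(0,0)>0$. Choose a smooth bump function $\chi(u)\ge0$ with support so close to $0$ that
\[
c_0=\int\chi(u)\psi_1(u,0)\,du>0
\]
and, in case (ii), the curvature of $\Sigma$ does not vanish over this support.

The functions $1$, $v$ and $v^\kappa\one_{\{v>0\}}$ are linearly independent on $\{1<|v|<2\}$. So there is a smooth real function $w$, supported in that set, with
\[
\int w\,dv=\int vw\,dv=0,\qquad\int_0^\infty v^\kappa w\,dv=1.
\]
Define $T_j=2^{j(\kappa+1)}\chi(u)w(2^jv)$. The change of variables from $\xi$ to $(u,v)$ preserves measure. Hence $\|T_j\|_{L^1}\le C2^{j\kappa}$, and
\[
\int T_j\,\psi\one_{\{v>0\}}\,d\xi=\int\chi(u)\int_0^\infty v^\kappa w(v)\,\psi_1(u,2^{-j}v)\,dv\,du\longrightarrow c_0
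\]
as $j\to\infty$. Fix $j_0\geq0$ so that, for $j\ge j_0$, this integral is at least $c_0/2$ and $T_j$ is supported in $U$. Let $J$ be the largest integer with $2^{-J}\ge L\eta$, and put $T=\sum_{j=j_0}^JT_j$. Then $T$ is supported in $U\cap\{|v|\ge L\eta\}$ and $\eta\|T\|_{L^1}\le C$. Therefore
\begin{equation}\label{pairing}
\Big|\int T\hat f\,d\xi\Big|\ge\frac{c_0}2(J-j_0+1)-C .
\end{equation}

Now write $k\in\Z^d$ as $(k',\tau)$ in the rotated coordinates, and let $\hat w$ be the Fourier transform of $w$ on $\R$. Then
\[
\Big|\int T_je^{-2\pi ik\cdot\xi}\,d\xi\Big|=2^{j\kappa}|\hat w(2^{-j}\tau)|\,|I(k)|,\qquad I(k)=\int\chi(u)e^{-2\pi i(k'\cdot u+\tau\Phi(u))}\,du .
\]
The vanishing moments give $|\hat w(\tau)|\le C\min(\tau^2,\tau^{-2})$, so
\[
\sum_j2^{j\kappa}|\hat w(2^{-j}\tau)|\le C(1+|\tau|)^\kappa .
\]
In case (i) we use $|I(k)|\le C$. In case (ii), $I$ is the Fourier transform of a smooth compactly supported density on a hypersurface of nonvanishing Gaussian curvature, and so $|I(k)|\le C(1+|k|)^{-(d-1)/2}$ by \cite[Chapter VIII, Theorem 1]{St}. Since $1-\frac{d-1}2\le s_d$, in both cases
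\[
\Big|\int Te^{-2\pi ik\cdot\xi}\,d\xi\Big|\le C(1+|k|)^{s_d},
\]
with $C$ independent of $J$. Thus $|\int T\hat f\,d\xi|\le C\|f\|_{1,s_d}$. Comparison with \eqref{pairing} proves the lemma.
\end{proof}

Lemma \ref{seam} says nothing about a crease along a mirror. Such creases are excluded by a global argument, which is the last step of the next proof.

\begin{proposition}\label{rigid}
Let $a$ be regular. There are $c,\eta_0>0$, depending only on $a$ and $m$, with the following property. If $0<\eta<\eta_0$, if $b$ is $\eta$-consistent with $a$, and if $\|b\|_{1,s_d}\le c\log(1/\eta)$, then there is a single $g\in G$ such that $|\hat b-f_g|\le\eta$ on all of $\Omega_\eta$.
\end{proposition}

\begin{proof}
\emph{Step 1: labels.} The set $W$ is algebraic of dimension at most $d-1$, and there are finitely many chambers. By (S2), the semialgebraic function $\delta$ is a product projection over some interval $(0,t_0]$. So for $0\le t<t_0$ the set $\{\delta>t\}$ deformation retracts onto $\{\delta\ge t_0\}$. Consequently, when $2\eta<t_0$, the set $\Omega_\eta$ meets each chamber in a nonempty connected set.

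For $\xi\in\Omega_\eta$ there is exactly one $\gamma(\xi)\in G$ with $|\hat b(\xi)-f_{\gamma(\xi)}(\xi)|\le\eta$. The finitely many level sets of $\gamma$ are closed in $\Omega_\eta$, so $\gamma$ is locally constant. Extend it to be constant on each chamber, and put $\sigma(\xi)=\xi+\gamma(\xi)$. By consistency, $\sigma$ permutes each coset of $G$ in $\Omega_\eta$. Since $G$ permutes the chambers and each chamber meets $\Omega_\eta$, the map $\sigma$ is a bijection of $\T^d\setminus W$. We must prove that $\gamma$ is constant.

\emph{Step 2: labels change only across mirrors.} By (S1) and regularity, there is a semialgebraic set $Z\subset W$ of dimension at most $d-2$ such that, for every $p\in W\setminus Z$, the set $W$ is a smooth hypersurface near $p$ and $\K[f_h-f_g](p)\ne0$ for each curved wall $W_{g,h}$ through $p$.

Fix such a point $p$ and use the coordinates $(u,v)$ for $\Sigma=W$. Every wall $W_{g,h}$ through $p$ has $\nabla(f_h-f_g)(p)\ne0$ and is contained in $W$, so it coincides with $W$ near $p$. Hence, on a small neighborhood $U$ of $p$ and for some $L>0$, we have $\delta\ge3|v|/L$. In particular
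\[
U\cap\{|v|\ge L\eta\}\subset\Omega_\eta .
\]
Choose $U$ so that its halves $U\cap\{\pm v>0\}$ are connected. They lie in chambers $\mathcal C^\pm$, which we call \emph{adjacent}. For each of the finitely many pairs of adjacent chambers, fix one such $p$, $U$ and $L$. These choices do not depend on $b$ or $\eta$.

Suppose that $\mathcal C^-$ and $\mathcal C^+$ have different labels $g$ and $h$. Then $f=b-M_ga$ and $\psi=f_h-f_g$ satisfy the inequality required in Lemma \ref{seam}. If $p\notin W_{g,h}$, we are in case (i). If $p\in W_{g,h}$ and this wall is curved, we are in case (ii). In either case
\[
\|b\|_{1,s_d}\ge c'\log(1/\eta)-\|a\|_{1,s_d}
\]
for small $\eta$, with one constant $c'>0$ for the finitely many triples $(p,g,h)$. This is impossible if $c=c'/2$ and $\eta_0$ is small.

So $W_{g,h}$ is a mirror through $p$. The function $f_h-f_g$ changes sign at $p$ and has constant sign on each chamber. It therefore vanishes at every common boundary point $\xi$ of $\mathcal C^-$ and $\mathcal C^+$. By the definition of a mirror, at every such point
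\begin{equation}\label{match}
\langle\xi_i+g_i\rangle=\langle\xi_i+h_i\rangle,\qquad i=1,\dots,d.
\end{equation}
Of course \eqref{match} also holds when the two labels are equal.

\emph{Step 3: labels do not change at all.} Fix $i$, and put $\rho_i(\xi)=\langle\xi_i+\gamma_i(\xi)\rangle$ off $W$. Lift $W$, $Z$ and $\rho_i$ periodically to $\R^d$. We claim that
\begin{equation}\label{lip}
|\rho_i(\xi)-\rho_i(\xi')|\le|\xi_i-\xi_i'|\qquad(\xi,\xi'\notin W).
\end{equation}
Fix $\xi\notin W$. The union of the lines joining $\xi$ to points of $Z$ has measure zero, because $\dim Z\le d-2$. For $\xi'$ outside this union and outside $W$, the segment $[\xi,\xi']$ avoids $Z$. It meets $W$ in finitely many points, because $W$ is the zero set of an analytic function that is nonzero at $\xi$. Between these points $\rho_i$ is a $1$-Lipschitz function of the $i$-th coordinate. At each of them its one-sided limits agree, by \eqref{match}. This proves \eqref{lip} for almost every $\xi'$, and hence for all $\xi'\notin W$ by continuity on chambers.

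By \eqref{lip}, $\rho_i(\xi)=\rho(\xi_i)$ for a $1$-Lipschitz function $\rho:\T\to[0,\frac12]$. The range of $\sigma$ is dense in $\T^d$, so $\rho$ is onto. If some chamber has label $g$, then $\rho(t)=\langle t+g_i\rangle$ on an interval, and so on all of $\T$ by Lemma \ref{tent}. Thus $-g_i$ is the unique zero of $\rho$, and $g_i$ is the same for all chambers. This holds for every $i$, so $\gamma$ is constant.
\end{proof}

\begin{theorem}\label{main}
Let $m\ge3$ and $r\ge1$. Every regular filter is identifiable in $\ell^1$ if $d\ge3$, and in $\ell^1_{1/2}$ if $d=2$. In particular, this holds for a generic filter in $L_r$ and for a generic filter in $S_r$.
\end{theorem}

\begin{proof}
Let $x\in X$, and let $(b,x')\in\ell^1_{s_d}\times\ell^2$ have the same first $2n$ measurements as $(a,x)$. By Lemma \ref{prony}(1), Proposition \ref{rigid} applies for all small $\eta$. One element $g$ occurs for a sequence of values $\eta\to0$. Then $\hat b=f_g$ off $W$, so $b=M_ga$. Lemma \ref{prony}(3) gives $x'=M_gx$. The last assertion follows from Proposition \ref{generic}.
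\end{proof}

\section{Counterexamples in the plane}\label{counter}

\subsection{Exchanging two sheets}
We carry out the construction for all $d\ge2$, since the case $d=3$ is needed in Section \ref{perturb}. In this section
\[
Q=(0,\tfrac12)^d,\qquad g=\tfrac1m(1,-1,\dots,-1),\qquad\varphi=\hat a(\cdot+g)-\hat a .
\]
Monotonicity does not decide which of $\hat a(\xi)$ and $\hat a(\xi+g)$ is larger when both points lie in $Q$.

\begin{definition}
A closed box $B\subset Q$ is a \emph{pocket} of $a\in L_r$ if $B+g$ lies in $Q$ and is disjoint from $B$, if $\varphi<0$ on $\partial B$, if $\varphi>0$ somewhere in $B$, and if $\nabla\varphi\ne0$ at the zeros of $\varphi$ in $B$. Several pockets are \emph{independent} if they and their translates by $g$ are pairwise disjoint.
\end{definition}

By compactness, a pocket of $a$ is also a pocket of every nearby filter in $L_r$.

\begin{lemma}\label{swap}
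Let $B$ be a nonempty finite union of independent pockets of $a\in L_r$. There are low pass filters $b_j$ $(j\ge j_0)$ with smooth symbols, and a sequence $b_\infty$ with continuous symbol, such that the following hold.
\begin{enumerate}
\item All these symbols agree with $\hat a$ outside $B\cup(B+g)$ and its reflections in the coordinates. The symbol $\hat b_\infty$ is real, even in each variable and strictly decreasing in each variable on $[0,\frac12]^d$. The sequence $b_\infty$ is not a modulation of $a$.
\item $\hat b_\infty=\hat a\circ\sigma$, where $\sigma$ is a measure preserving involution of $\T^d$ that permutes each coset of $G$.
\item $\|\hat b_j-\hat b_\infty\|_\infty\le2^{-j}$, and for every $s\ge0$,
\[
\|b_{j+1}-b_j\|_{1,s}\le C_s\,2^{j(s+(d-3)/2)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Theta_\infty(t)=\max(t,0)$. Choose a smooth convex function $\Theta$ that equals $\Theta_\infty$ for $|t|\ge1$, and put $\Theta_j(t)=2^{-j}\Theta(2^jt)$. All these functions are nondecreasing and $1$-Lipschitz, and $|\Theta_j-\Theta_\infty|\le2^{-j}$. Choose $j_0\geq 0$ with $\varphi<-2^{-j_0}$ on $\partial B$. For $j_0\le j\le\infty$ define
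\[
u_j=\Theta_j(\varphi)\one_B,\qquad\hat b_j=\hat a+\sum_R\big(u_j-u_j(\cdot-g)\big)\circ R,
\]
where $R$ runs over the $2^d$ sign changes of the coordinates. The function $u_j$ vanishes near $\partial B$. So $\hat b_j$ is continuous, and it is smooth for $j<\infty$. It is real and even in each variable.

For $\xi\in B$ write $\alpha=\hat a(\xi)$ and $\beta=\hat a(\xi+g)$. Then
\[
\hat b_j(\xi)=\alpha+\Theta_j(\beta-\alpha),\qquad\hat b_j(\xi+g)=\beta-\Theta_j(\beta-\alpha).
\]
Both expressions are nondecreasing in $\alpha$ and in $\beta$, and both increase by $t$ when $\alpha$ and $\beta$ increase by $t$. So they decrease strictly whenever $\alpha$ and $\beta$ both do. Since $\xi$ and $\xi+g$ lie in $Q$, this happens whenever one coordinate of $\xi$ increases. Elsewhere in $[0,\frac12]^d$ we have $\hat b_j=\hat a$. Hence $\hat b_j$ is strictly decreasing in each variable on $[0,\frac12]^d$. The symbol $\hat b_\infty$ differs from $\hat a$ and has its maximum at $0$, so it is not a translate of $\hat a$. This proves (1).

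For (2), let $\sigma$ exchange $R\xi$ and $R(\xi+g)$ for all $R$ and all $\xi\in B$ with $\varphi(\xi)>0$, and let it fix all other points.

The first bound in (3) is immediate. For the second, put $F=u_{j+1}-u_j$. This function is supported in $B\cap\{|\varphi|\le2^{-j}\}$, a set of measure $O(2^{-j})$, and its derivatives of order $i$ are $O(2^{j(i-1)})$. Let $F_k$ be its Fourier coefficients and fix an integer $N>s+d/2$. By Parseval's identity,
\[
\sum_k(1+2^{-j}|k|)^{2N}|F_k|^2\le C2^{-3j}.
\]
Also $\sum_k(1+|k|)^{2s}(1+2^{-j}|k|)^{-2N}\le C2^{j(2s+d)}$. The Cauchy--Schwarz inequality gives $\sum_k(1+|k|)^s|F_k|\le C2^{j(s+(d-3)/2)}$. Translations and reflections of $F$ leave this sum unchanged, and (3) follows.
\end{proof}

Given $x\in\ell^2$, define $x'$ by $\hat x'=\hat x\circ\sigma$. By (2), for all $l\ge0$,
\begin{equation}\label{same}
\sum_{h\in G}\hat b_\infty(\xi+h)^l\,\hat x'(\xi+h)=\sum_{h\in G}\hat a(\xi+h)^l\,\hat x(\xi+h).
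\end{equation}
The state $x'$ has the same norm as $x$. It lies in $X$ if $x$ does, and it is real if $x$ is real, because $\sigma(-\xi)=-\sigma(\xi)$.

\subsection{Filters with pockets}
Put $\nu=\pi/m$ and $\theta_i=2\pi\xi_i+\pi g_i$. If $\hat a(\xi)=\sum_iH_i(2\pi\xi_i)$, then
\begin{equation}\label{separable}
\varphi=\Delta H_1(\theta_1)-\sum_{i\ge2}\Delta H_i(\theta_i),\qquad\Delta H(\theta)=H(\theta+\nu)-H(\theta-\nu).
\end{equation}

\begin{example}\label{example}
Let $q=3$ if $m\ge4$, and $q=5$ if $m=3$. For $\lambda>0$ let
\[
\hat a(\xi)=\cos2\pi\xi_1+\frac2{q^2}\cos2\pi q\xi_1+\lambda\sum_{i\ge2}\cos2\pi\xi_i .
\]
The Chebyshev polynomials satisfy $T_3'\ge-3$ and $T_5'\ge-\frac{25}4$, so $1+2q^{-2}T_q'\ge\frac13$. Hence $a$ is an interior point of $L_r$ for every $r\ge q$. By \eqref{separable},
\[
\varphi=2\sin\nu\,\Big(\lambda\sum_{i\ge2}\sin\theta_i-E(\theta_1)\Big),\qquad E(\theta)=\sin\theta+\frac{2\sin q\nu}{q^2\sin\nu}\sin q\theta .
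\]
Put $\Lambda=-\sin(q\pi/2)\sin(q\nu)/\sin\nu$. Then $\Lambda=1$ if $m=3$, and $\Lambda=1+2\cos2\nu\in[1,3)$ if $m\ge4$. Therefore
\[
E(\tfrac\pi2)=1-\frac{2\Lambda}{q^2}>0,\qquad E'(\tfrac\pi2)=0,\qquad E''(\tfrac\pi2)=2\Lambda-1>0 .
\]
Let $p=(\frac14,\dots,\frac14)-\frac g2$, the point where all $\theta_i=\frac\pi2$. Both $p$ and $p+g$ lie in $Q$, because $m\ge3$. For $\lambda_0=E(\frac\pi2)/(d-1)$, the function $\varphi$ has a nondegenerate local maximum at $p$, with value $0$. Take a small box $B$ around $p$ on which the Hessian of $\varphi$ is negative definite. For $\lambda$ slightly larger than $\lambda_0$ we have $\varphi(p)>0$ and $\varphi<0$ on $\partial B$, and $p$ is the only critical point in $B$. So $B$ is a pocket.

For $d=2$ this filter has six nonzero coefficients, all positive. After division by $\hat a(0)$, it is the step distribution of a symmetric random walk.
\end{example}

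\begin{proposition}\label{many}
Let $d=2$. There is $c>0$, depending on $m$, such that for all large $r$ some interior point of $L_r$ has at least $cr^2$ independent pockets.
\end{proposition}

\begin{proof}
Let $J=[\frac\pi2-\frac\nu4,\frac\pi2+\frac\nu4]$ and $J'=J+[-\nu,\nu]\subset(0,\pi)$. Choose smooth, even, $2\pi$-periodic functions $H$ and $\chi$ as follows. We require $H'=-\omega\sin\theta$, with $\omega$ smooth, even, periodic and positive, and $H'=-1$ on $J'$. We require $\chi=1$ on $J'$, and $\chi=0$ near $0$ and $\pi$. Let $q$ be the largest integer with $2q\le r$ and $q\equiv1\pmod{2m}$, and put
\[
H_q(\theta)=H(\theta)+\frac{c_1}q\chi(\theta)\cos q\theta .
\]
If $c_1>0$ is small, there is $c_2>0$ independent of $q$ with $H_q'\le-c_2\sin\theta$ on $[0,\pi]$.

Put $\beta=c_1q^{-1}\sin\nu$ and $\lambda=1-\beta/\nu$. Since $\sin q\nu=\sin\nu$, we have $\Delta H_q=-2\nu-2\beta\sin q\theta$ on $J$. For the symbol $H_q(2\pi\xi_1)+\lambda H_q(2\pi\xi_2)$, formula \eqref{separable} gives
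\begin{equation}\label{egg}
\frac{\varphi}{2\beta}=\lambda\sin q\theta_2-\sin q\theta_1-1,\qquad(\theta_1,\theta_2)\in J^2 .
\end{equation}

Now replace $H_q$ by its Fourier partial sum of order $2q$, and call the resulting filter $a$. The Fourier coefficients of $H$ and $\chi$ decay faster than any power, so the error $e$ is $O(q^{-2})$ in $C^2$. Since $e$ is even and periodic, $|e'(\theta)|\le\frac\pi2\|e''\|_\infty\sin\theta$ on $[0,\pi]$. So $a$ is an interior point of $L_r$ when $r$ is large.

Consider the squares contained in $J^2$ of the form
\[
(q\theta_1,q\theta_2)=(-\tfrac\pi2,\tfrac\pi2)+2\pi k+(t_1,t_2),\qquad|t_1|,|t_2|\le\tfrac{3\pi}4,\quad k\in\Z^2 .
\]
They are disjoint, and there are at least $cr^2$ of them. By \eqref{egg}, on each of them $\varphi/(2\beta)$ tends to $\cos t_1+\cos t_2-1$ in $C^1$ as a function of $t$, uniformly in $k$, as $r\to\infty$. The limit is at most $-1/\sqrt2$ on the boundary. Its only critical point is the center, where it equals $1$. Finally, the region $\{\xi:\theta\in J^2\}$ and its translate by $g$ are disjoint subsets of $Q$. So for large $r$ the squares are independent pockets.
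\end{proof}

\begin{theorem}\label{plane}
Let $d=2$ and $m\ge3$. There are $c,C>0$, depending only on $m$, such that the following hold.
\begin{enumerate}
\item For $r\ge5$ (and for $r\ge3$ if $m\ge4$), every filter in some nonempty open subset of $L_r$ has a low pass twin that belongs to $\ell^1_s$ for all $s<\frac12$.
\item For all large $r$, every filter in some nonempty open subset of $L_r$ has at least $2^{cr^2}$ such twins.
\item No filter in $L_r$ has more than $2^{Cr^2}$ twins.
\end{enumerate}
\end{theorem}

\begin{proof}
For $d=2$ and $s<\frac12$, the bounds in Lemma \ref{swap}(3) are summable in $j$. So $b_\infty$ is a low pass filter in $\ell^1_s$. By \eqref{poisson} and \eqref{same} it is a twin of $a$. Pockets persist under small perturbations, so (1) follows from Example \ref{example}. Different nonempty sets of independent pockets give different twins, so (2) follows from Proposition \ref{many}.

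For (3), Lemma \ref{prony}(1) and continuity show that the symbol of a twin equals one of the $n$ sheets on each chamber. No two sheets are identical, since their maxima lie at different points. So $W$ is the zero set of the nonzero trigonometric polynomial $\prod_{h\ne h'}(f_h-f_{h'})$, and a twin is determined by its choice of sheets. The substitution $t_i=\tan\pi\xi_i$ turns $W$ into the zero set of a real polynomial of degree $D\le4n^2r$ in two variables. The complement of such a set has $O(D^2)$ components \cite{War}. Hence there are $O(r^2)$ chambers and at most $n^{O(r^2)}$ twins.
\end{proof}

Proposition \ref{line} and Theorems \ref{main} and \ref{plane} together give the following.

\begin{corollary}\label{iff}
Let $m\ge3$ and $r\ge5$. A generic filter in $L_r$ is identifiable in $\ell^1(\Z^d)$ if and only if $d\ne2$. For $d=2$, a generic filter in $L_r$ is identifiable in $\ell^1_s$ if and only if $s\ge\frac12$.
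\end{corollary}

\begin{remark}
Genericity cannot be dropped for $d\ge3$. If $a$ and $b$ are the planar low pass twins constructed above, then adding $\sum_{i\ge3}\cos2\pi\xi_i$ to both symbols gives low pass twins on $\Z^d$. The crease now lies on a cylinder, whose Gaussian curvature vanishes.
\end{remark}

\section{Perturbation Analysis}\label{perturb}

As in \cite[Section 3]{T}, we measure noise by the uniform norm \eqref{noise} of the Fourier data. The estimates there concern the accuracy of the roots. Here we ask how much noise the labelling can tolerate. Let
\[
\operatorname{dist}(b,a)=\min_{h\in G}\|b-M_ha\|_{\ell^2}.
\]

\begin{theorem}\label{stable}
Let $d\ge2$, let $a$ be regular, and let $x\in\ell^2$ satisfy $|\hat x|\ge\mu>0$ almost everywhere. There are $c,C,\alpha,\epsilon_0>0$, depending only on $a$, $m$ and $\mu$, with the following property. If $0<\epsilon<\epsilon_0$ and $(b,x')$ satisfies \eqref{noise} and $\|b\|_{1,s_d}\le c\log(1/\epsilon)$, then $\operatorname{dist}(b,a)\le C\epsilon^\alpha$.
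\end{theorem}

\begin{proof}
Let $\eta=C_1\epsilon^{1/(2n-1)}$. For small $\epsilon$, the quantities $\log(1/\eta)$ and $\log(1/\epsilon)$ are comparable. Lemma \ref{prony}(2) and Proposition \ref{rigid} then give $h\in G$ with $|\hat b-f_h|\le\eta$ on $\Omega_\eta$.

Outside $\Omega_\eta$, the nonzero trigonometric polynomial $\prod_{h'\ne h''}(f_{h'}-f_{h''})$ has modulus at most $C\eta$. For a nonzero polynomial $P$ of degree at most $D$, the part of a fixed box where $|P|\le t$ has measure $O(t^{1/D})$ \cite[Theorem 2]{CW}. Cover $\T^d$ by finitely many small boxes and make a tangent substitution on each. It follows that $\T^d\setminus\Omega_\eta$ has measure at most $C\eta^{\alpha'}$ for some $\alpha'>0$. By Parseval's identity,
\[
\|b-M_ha\|_{\ell^2}^2\le\eta^2+C\big(\|a\|_{\ell^1}+c\log(1/\epsilon)\big)^2\eta^{\alpha'},
\]
which is $O(\epsilon^{2\alpha})$ for some $\alpha>0$.
\end{proof}

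In dimensions two and three the logarithm cannot be improved, even if the competing filter must be low pass and all time levels are available.

\begin{theorem}\label{unstable}
Let $d\in\{2,3\}$. Let $a\in L_r$ have a pocket and satisfy $|\hat a|\le1$, and let $\hat x$ be bounded. There are $x'\in\ell^2$ and $c,C>0$ such that, for every small $\epsilon>0$, some low pass filter $b$ with smooth symbol satisfies
\[
\|b\|_{1,s_d}\le C\log(1/\epsilon),\qquad\operatorname{dist}(b,a)\ge c,\qquad\sup_{l\ge0}\|\hat y_l[b,x']-\hat y_l[a,x]\|_\infty\le\epsilon .
\]
\end{theorem}

\begin{proof}
Take $b_j$ and $b_\infty$ from Lemma \ref{swap}, and let $\hat x'=\hat x\circ\sigma$. In both dimensions $s_d+\frac{d-3}2=0$, so $\|b_j\|_{1,s_d}\le Cj$ for large $j$. Also $\operatorname{dist}(b_j,a)\to\operatorname{dist}(b_\infty,a)>0$.

The symbols $\hat b_j$ and $\hat b_\infty$ differ only on the compact set formed by $B\cup(B+g)$ and its reflections. This set is invariant under $\sigma$, and on it $\hat a$ lies strictly between its global minimum and maximum. So there is $\vartheta<1$ with $|\hat b_\infty|\le\vartheta$ and $|\hat b_j|\le\vartheta$ on this set for all large $j$. Hence
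\[
\|\hat b_j^{\,l}-\hat b_\infty^{\,l}\|_\infty\le l\vartheta^{l-1}2^{-j}\le C2^{-j}\qquad(l\ge0).
\]
By \eqref{poisson} and \eqref{same}, the Fourier data of $(b_j,x')$ and $(a,x)$ differ by at most $C2^{-j}\|\hat x\|_\infty$ at every time level. Take $b=b_j$ with the least $j$ for which this is at most $\epsilon$.
\end{proof}

For fixed $a$ and $x$, let $\mathcal E(M,\epsilon)$ be the supremum of $\operatorname{dist}(b,a)$ over all pairs $(b,x')$ that satisfy \eqref{noise} and $\|b\|_{1,s_d}\le M$. For $d=3$ the latter condition is simply $\|b\|_{\ell^1}\le M$.

\begin{corollary}\label{threshold}
Let $d\in\{2,3\}$, $m\ge3$ and $r\ge5$. There is a nonempty open set of filters $a\in L_r$ with the following property. If $|\hat x|$ is bounded above and away from zero, then there are $c,C,\alpha>0$ such that, for all large $M$,
\[
\mathcal E(M,\epsilon)\le C\epsilon^\alpha\quad\text{if }0<\epsilon\le e^{-CM},\qquad\qquad\mathcal E(M,\epsilon)\ge c\quad\text{if }\epsilon\ge e^{-cM}.
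\]
\end{corollary}

\begin{proof}
By Example \ref{example} and scaling, the filters with a pocket and with $|\hat a|<1$ contain a nonempty open set. By Proposition \ref{generic}, this contains a nonempty open set of regular filters. Apply Theorem \ref{stable}, and apply Theorem \ref{unstable} at the noise level $e^{-cM}$.
\end{proof}

\section{Conclusion}\label{concl}

For generic finitely supported low pass filters, Tang's theorem extends to every dimension except two. On the line, continuity of the symbol suffices to label the roots. In dimension three and higher, summability of the filter excludes creases along curved walls, and a Lipschitz argument excludes creases along mirrors. In the plane, two sheets can be exchanged inside a closed curve without losing summability or monotonicity. Exactly half a moment of additional decay removes this ambiguity.

Three questions remain. We have not characterized the planar low pass filters that have no twin. We do not know whether the logarithm in Theorem \ref{stable} is sharp for low pass filters when $d\ge4$. Finally, our constants depend on $m$ in a way that we have not tracked. It would be useful to compare this dependence with the exponential growth found in \cite{T} for the root-finding step.

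\begin{thebibliography}{99}

\bibitem{APT} R. Aceska, A. Petrosyan and S. Tang, \emph{Multidimensional signal recovery in discrete evolution systems via spatiotemporal trade off}, Sampl. Theory Signal Image Process. 14 (2015), 153--169.

\bibitem{ACKM} A. Aldroubi, C. Cabrelli, I. Krishtal and U. Molter, \emph{Dynamical sampling: a survey}, arXiv:2511.10769.

\bibitem{ADK13} A. Aldroubi, J. Davis and I. Krishtal, \emph{Dynamical sampling: time-space trade-off}, Appl. Comput. Harmon. Anal. 34 (2013), 495--503.

\bibitem{ADK15} A. Aldroubi, J. Davis and I. Krishtal, \emph{Exact reconstruction of spatially undersampled signals in evolutionary systems}, arXiv:1312.3203.

\bibitem{AHK} A. Aldroubi, L. Huang, I. Krishtal, A. Ledeczi, R. R. Lederman and P. Volgyesi, \emph{Dynamical sampling with additive random noise}, Sampl. Theory Signal Image Process. 17 (2018), 153--182.

\bibitem{AK} A. Aldroubi and I. Krishtal, \emph{Krylov subspace methods in dynamical sampling}, Sampl. Theory Signal Image Process. 15 (2016), 9--20.

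\bibitem{BH} R. Beinert and M. Hasannasab, \emph{Phase retrieval and system identification in dynamical sampling via Prony's method}, Adv. Comput. Math. 49 (2023), article 56.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{CHWY} H. Cai, L. Huang, T. Wang and J. You, \emph{Robust spectral recovery for dynamical sampling}, arXiv:2604.09477.

\bibitem{CW} A. Carbery and J. Wright, \emph{Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$}, Math. Res. Lett. 8 (2001), 233--248.

\bibitem{Herz} C. S. Herz, \emph{Spectral synthesis for the circle}, Ann. of Math. 68 (1958), 709--712.

\bibitem{LV} Y. M. Lu and M. Vetterli, \emph{Spatial super-resolution of a diffusion field by temporal oversampling in sensor networks}, Proc. IEEE ICASSP (2009), 2249--2252.

\bibitem{Sch} L. Schwartz, \emph{Sur une propri\'et\'e de synth\`ese spectrale dans les groupes non compacts}, C. R. Acad. Sci. Paris 227 (1948), 424--426.

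\bibitem{St} E. M. Stein, \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}, Princeton University Press, 1993.

\bibitem{T} S. Tang, \emph{System identification in dynamical sampling}, Adv. Comput. Math. 43 (2017), 555--580; arXiv:1502.02741.

\bibitem{T2} S. Tang, \emph{Universal spatiotemporal sampling sets for discrete spatially invariant evolution systems}, arXiv:1702.05345.

\bibitem{War} H. E. Warren, \emph{Lower bounds for approximation by nonlinear manifolds}, Trans. Amer. Math. Soc. 133 (1968), 167--178.

\end{thebibliography}

\end{document}
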